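\documentclass[review]{elsarticle}
\usepackage{hyperref,amssymb,mathtools,amsthm,algorithm,algpseudocode}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathsf{E}}
\newcommand{\On}{\mathsf{O}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{frontmatter}

\title{The radius of local optimality for mean-variance optimization in discounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how strong a local optimality guarantee can be obtained efficiently for the steady-state mean-variance criterion in discounted Markov decision processes (MDPs). The pseudo mean framework of Ma, Ma and Xia seeks a policy that cannot be improved by mixing in another policy with probability at most $\Delta$, and it leaves the radius $\Delta$ unspecified. Fix a rational discount factor and a rational risk-aversion parameter, let $N$ be the number of states, and compare performances exactly. We give a new outer loop for the framework that attains radius $C\log N/N$ in polynomial time, for every constant $C$. This order is optimal: under the exponential time hypothesis, no polynomial-time algorithm attains an efficiently computable radius of larger order. Attaining radius $N^{-1+\epsilon}$ is NP-hard. If the second policy may differ in only one state, every fixed radius below one is attainable in polynomial time. At radius one, that is, when no change of a single action may improve the policy, the problem is PLS-complete, although the criterion has only one scalar pseudo mean. The hard instances have rewards in $\{-1,0,1\}$ and exponentially small transition probabilities. The lower bounds extend to variance minimization and to ergodic average MDPs.
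\end{abstract}

\end{frontmatter}

\section{Introduction}

Since \citet{Markowitz1952}, a standard way to weigh profit against risk has been to subtract a multiple of the variance from the mean. In a Markov decision process (MDP), one may take the variance of the total return or that of the reward at each epoch. We are concerned with the latter, the steady-state variance. The resulting objective is not an expected sum of fixed rewards, and most iterative methods for it aim at a local optimum. The worth of such a guarantee depends on the size of the neighborhood that it covers.

\citet{Filar1989} formulate variance-penalized MDPs as nonlinear programs over state-action frequencies. \citet{Xia2016,Xia2020} replaces the mean inside the variance by a pseudo mean and obtains policy iterations for average MDPs. \citet{Zhang2021} reach a similar alternating scheme by Fenchel duality. \citet{Ma2022} unify these methods in a bilevel framework for discounted MDPs and develop the discounted mean-variance value iteration (DMVVI). Following \citet{Xia2020}, they call a policy locally optimal if, for \emph{some} $\Delta>0$, it is not improved by following another policy with probability less than $\Delta$ at each epoch. \citet{XiaMa2023} find a global optimum of a unichain average MDP, with a bound on the number of inner problems that is linear in the number of policies.

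On the complexity side, \citet{Brazdil2017} place the threshold problem for a closely related variance in NP and give an approximation algorithm. \citet{Mannor2013} prove NP-hardness for the variance of the cumulative reward, which is a different criterion. For quadratic programs, global minimization is NP-hard with one negative eigenvalue \citep{Pardalos1991}. Finding a local minimizer is NP-hard as well \citep{Ahmadi2022}, even with two negative eigenvalues \citep{Landscape2026}. The last two results concern indefinite objectives. The mean-variance objective is much more special: it is convex in the state-action frequencies, and its Hessian has rank one.

Two questions remain. The first is how large a radius $\Delta$ an efficient algorithm can guarantee. The DMVVI guarantees none, even with one state (Section~\ref{sec:examples}). The second concerns a decision maker who uses only deterministic policies. For her, the smallest natural neighborhood consists of the policies that differ in one action, and she may ask for a policy that is optimal in it.

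We answer both questions. For a fixed discount factor, a fixed risk-aversion parameter and $N$ states, the answers are as follows, where ETH denotes the exponential time hypothesis.

\begin{center}
\begin{tabular}{llll}
\hline
States changed & Radius $\Delta$ & Finding a local optimum & Theorem\\
\hline
all & $O(\log N/N)$ & polynomial time & \ref{thm:upper}\\
all & $N\Delta/\log N\to\infty$ & not polynomial under ETH & \ref{thm:radius}\\
all & $N^{-1+\epsilon}$ & NP-hard & \ref{thm:radius}\\
one & $1-1/\poly(N)$ & polynomial time & \ref{thm:upper}\\
one & $1$ & PLS-complete & \ref{thm:pls}\\
\hline
\end{tabular}
\end{center}

The main contributions are the two lower bounds, which are not tied to any particular algorithm. The first matches our upper bound. More generally, for changes in $k$ states and $\Delta\le1/2$, the threshold under ETH lies at $k\Delta$ of order $\log N$. The second shows that a one-dimensional outer problem does not make local search easy: single switches can simulate any problem in PLS, the class of polynomial local search problems. To our knowledge, neither question has been addressed before for this criterion.

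Several ingredients come from elsewhere. Our outer loop uses the separator method of \citet{Llewellyn1989}, and it shares with \citet{XiaMa2023} the idea that one inner problem bounds all policies with nearby means. The towers of Section~\ref{sec:graphs} generate exponentially many tangents of a parabola by repeated choosing and averaging. \citet{Hundrieser2026} obtain this effect with convex maxout networks, and the cubes of \citet{Goldfarb1994} are an earlier polyhedral relative. The encoding of constraints by residues goes back to \citet{Stockmeyer1973}. What we add is a waiting device that turns a small mixing probability into an almost complete change of policy, and a shared node at which one switch moves the mean far while all other decisions remain consistent.

Section~\ref{sec:form} defines the problem. Section~\ref{sec:main} gives the algorithm and the lower bounds. Section~\ref{sec:examples} works through two small examples, and Section~\ref{sec:summary} concludes.

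\section{Problem formulation}\label{sec:form}

Let $\mathcal M=\langle S,A,r,p,\mu,\alpha\rangle$ be a finite MDP with $N=|S|$ states, rewards $r(x,a)$, transition probabilities $p(y\mid x,a)$, initial distribution $\mu$ and discount factor $\alpha\in(0,1)$. Let $\beta>0$ be the risk-aversion parameter. All data are rational and written in binary, and $L$ denotes the length of the whole input. The set of stationary deterministic policies is $D$.

Write $X_t$ and $K_t$ for the state and action at epoch $t$. A stationary, possibly randomized, policy $\pi$ has the occupation measure
\[
\rho_\pi(x,a)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\,\mathbb P^\pi_\mu(X_t=x,K_t=a),
\]
and we put $\rho(x)=\sum_a\rho(x,a)$. The mean, the steady-state variance and the mean-variance are
\[
\eta(\rho)=\sum_{x,a}\rho(x,a)r(x,a),\quad
\zeta(\rho)=\sum_{x,a}\rho(x,a)r(x,a)^2-\eta(\rho)^2,\quad
\xi=\eta-\beta\zeta .
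\]
We abbreviate $\eta(\rho_\pi)$ and $\xi(\rho_\pi)$ to $\eta_\pi$ and $\xi_\pi$.

We use three standard facts \citep[see][Section~6.9]{Puterman1994}. First, the polytope
\[
\mathcal P=\Big\{\rho\ge0:\ \rho(y)-\alpha\sum_{x,a}p(y\mid x,a)\rho(x,a)=(1-\alpha)\mu(y),\ y\in S\Big\}
\]
is the convex hull of $\{\rho_d:d\in D\}$. Second, if $\rho\in\mathcal P$ and $\rho(x,a)=\pi(a\mid x)\rho(x)$ for all $x,a$, then $\rho=\rho_\pi$. Third, a standard discounted MDP reduces to a linear program, so an optimal deterministic policy can be found in polynomial time.

For a pseudo mean $\lambda$, let $\mathcal M_\lambda$ be the standard MDP with reward $r-\beta(r-\lambda)^2$. As in \citet{Ma2022}, expanding the square shows that the normalized value of $d$ in $\mathcal M_\lambda$ is
\begin{equation}\label{eq:pseudo}
\xi_{\lambda,d}=\xi_d-\beta(\eta_d-\lambda)^2 .
\end{equation}

The mixed policy $d^{\delta,d'}$ follows $d'$ with probability $\delta$ and $d$ otherwise, independently at each epoch.

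\begin{definition}[Local optimality with a radius]
Let $1\le k\le N$ and $0<\Delta\le1$. A policy $d\in D$ is a \emph{$(k,\Delta)$-local optimum} if $\xi_{d^{\delta,d'}}\le\xi_d$ for every $\delta\in[0,\Delta]$ and every $d'\in D$ that differs from $d$ in at most $k$ states.
\end{definition}

The local optima of \citet{Ma2022} are the policies that are $(N,\Delta)$-local optima for some $\Delta>0$. Since $\xi$ is convex on $\mathcal P$, a best deterministic policy is a $(k,\Delta)$-local optimum for all $k$ and $\Delta$, so solutions always exist. Mixing at one state traces the segment from $\rho_d$ to $\rho_{d'}$, as the proof of Lemma~\ref{lem:radius} shows. By convexity, $d$ is therefore a $(1,1)$-local optimum exactly when no change of a single action improves it.

The lower bounds rest on the following results.
\begin{enumerate}
\item Graph 3-colorability is NP-complete \citep{Garey1976}.
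\item ETH asserts that, for some $\epsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\epsilon n})$. It implies the same statement for 3-colorability on $n$ vertices \citep{Impagliazzo2001}. All algorithms in this paper are deterministic.
\item Given a graph with nonnegative integer weights, finding a cut that cannot be improved by moving one vertex is complete for the class PLS of \citet{Johnson1988} \citep{Schaffer1991}. To prove PLS-hardness it thus suffices to map such graphs to instances, and solutions back to such cuts, in polynomial time.
\end{enumerate}

\section{Attainable radius and lower bounds}\label{sec:main}

In this section, we first show what the bilevel framework can guarantee once its outer loop is replaced. We then introduce acyclic decision graphs and embed them in discounted MDPs. The two lower bounds are proved on these graphs.

\subsection{A bisection algorithm in the bilevel framework}

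\begin{definition}[Dominance]
Let $0<\kappa\le1$. A policy $d\in D$ is \emph{$\kappa$-dominant} if
\[
\xi_{d'}-\xi_d\le\kappa\beta(\eta_{d'}-\eta_d)^2\qquad\text{for all }d'\in D .
\]
\end{definition}

By \eqref{eq:pseudo}, a policy $d$ that is optimal in $\mathcal M_{\eta_d}$ is $1$-dominant. This is what the Bellman local-optimality equation of \citet{Ma2022} provides. A smaller constant yields an explicit radius. For $0<\Delta<1$, put
\[
\Gamma=1+\frac{\Delta}{(1-\alpha)(1-\Delta)} .
\]

\begin{lemma}[From dominance to radius]\label{lem:radius}
Every $\Gamma^{-k}$-dominant policy is a $(k,\Delta)$-local optimum.
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi'$ be stationary policies that agree outside one state $x$, and let $\pi^\delta=(1-\delta)\pi+\delta\pi'$ with $\delta\le\Delta$. We claim that $\rho_{\pi^\delta}\ge\Gamma^{-1}\rho_\pi$ entrywise. This is clear if $x$ is never reached. Otherwise, let $T$ be the epoch of the first visit to $x$. The number $h=\mathbb E\,\alpha^{T-1}>0$ is the same under $\pi$ and $\pi'$, and both $\rho_\pi(x)$ and $\rho_{\pi'}(x)$ lie in $[(1-\alpha)h,h]$. Define $t\in[0,1)$ by
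\[
\frac{t}{1-t}=\frac{\delta}{1-\delta}\cdot\frac{\rho_\pi(x)}{\rho_{\pi'}(x)} .
\]
The point $(1-t)\rho_\pi+t\rho_{\pi'}\in\mathcal P$ has the action distributions of $\pi^\delta$, so it equals $\rho_{\pi^\delta}$. Since $1/(1-t)=1+t/(1-t)\le\Gamma$, the claim follows.

Now let $\kappa=\Gamma^{-k}$, let $d$ be $\kappa$-dominant, and let $d'$ differ from $d$ in at most $k$ states. Let $\rho$ be the occupation measure of $d^{\delta,d'}$. Applying the claim to one state at a time gives $\rho\ge\kappa\rho_d$. Hence $\rho=\kappa\rho_d+(1-\kappa)\tilde\rho$ with $\tilde\rho\in\mathcal P$. The function
\[
\Psi(\cdot)=\xi(\cdot)-\xi_d-\kappa\beta(\eta(\cdot)-\eta_d)^2
\]
is an affine function plus $(1-\kappa)\beta\eta(\cdot)^2$, so it is convex. It is nonpositive at all deterministic policies, and therefore on $\mathcal P$. Expanding the square gives $\xi(\rho)-\xi_d=(1-\kappa)\Psi(\tilde\rho)\le0$.
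\end{proof}

To \emph{probe} $\lambda$ means to solve $\mathcal M_\lambda$ and record $G(\lambda)=\max_{d\in D}\xi_{\lambda,d}$. By Cramer's rule, we can compute $g=2^{-\poly(L)}$ such that any two distinct means of deterministic policies differ by at least $g$. Given $\kappa$, put $\theta=1/\lceil2/\sqrt\kappa\rceil$ and $\tau=\theta g$, and define the grid around $c$ by
\[
\Lambda(c)=\{c\pm i\,2^j\tau:\ i\in\{0,1,\dots,2/\theta\},\ j\in\{0,1,2,\dots\}\}.
\]

\begin{algorithm}[h]
\caption{Bisection of the pseudo mean}\label{alg}
\begin{algorithmic}[1]
\State $I\leftarrow[\min r,\max r]$
\Repeat
\State let $c$ be the midpoint of $I$, and probe every point of $\Lambda(c)\cap I$
\State let $\lambda^*\in I$ maximize $G$ among all points probed so far
\State cut $I$ at $c$, and keep a closed half that contains $\lambda^*$
\Until{$I$ has length at most $\tau$}
\State \Return an optimal policy $d\in D$ of $\mathcal M_{\lambda^*}$
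\end{algorithmic}
\end{algorithm}

Line~4 is well defined, because both the previous maximizer and the new probes lie in $I$.

\begin{theorem}[Attainable radius]\label{thm:upper}
Algorithm~\ref{alg} returns a $\kappa$-dominant policy. Consequently, for rational $\Delta\in(0,1)$ given in the input, a $(k,\Delta)$-local optimum can be found in time $\Gamma^{k/2}\poly(L)$. For fixed $\alpha$, this is polynomial in each of the following cases:
\begin{enumerate}
\item[(i)] $\Delta\le1/2$ and $k\Delta=O(\log N)$;
\item[(ii)] $k=1$ and $\Delta\le1-1/\poly(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that every $y\in[\min r,\max r]$ has a probe $\lambda$ with
\begin{equation}\label{eq:cover}
|y-\lambda|\le\max\{\theta|y-\lambda^*|,\tau\},
\end{equation}
where $\lambda^*$ is the final maximizer. If $y$ lies in the final interval, take $\lambda=\lambda^*$. Otherwise, $y$ was discarded by a cut at some $c$, and $|y-c|\le|y-\lambda^*|$. Let $j\ge0$ be minimal with $|y-c|\le2^{j+1}\tau/\theta$, and round $y-c$ toward zero to a multiple of $2^j\tau$. This gives a point of $\Lambda(c)$ between $c$ and $y$, which was therefore probed. Its distance from $y$ is less than $2^j\tau$. If $j\ge1$, then $2^j\tau<\theta|y-c|$ by minimality. This proves \eqref{eq:cover}.

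For $d'\in D$, apply \eqref{eq:cover} with $y=\eta_{d'}$. By \eqref{eq:pseudo},
\begin{equation}\label{eq:compare}
\xi_{d'}-\beta\max\{\theta|\eta_{d'}-\lambda^*|,\tau\}^2\le G(\lambda)\le G(\lambda^*)=\xi_d-\beta(\eta_d-\lambda^*)^2 .
\end{equation}
Taking $d'=d$ and using $\theta<1$ gives $|\eta_d-\lambda^*|\le\tau$. Now let $d'$ be arbitrary and put $u=|\eta_{d'}-\eta_d|$. If $u=0$, then $\xi_{d'}\le\xi_d$, because $d$ is optimal in $\mathcal M_{\lambda^*}$. Otherwise $u\ge g$ and $\tau\le\theta u$, so the maximum in \eqref{eq:compare} is at most $2\theta u\le\sqrt\kappa\,u$. Thus $d$ is $\kappa$-dominant.

With $B=\log_2(2+(\max r-\min r)/\tau)$, there are $O(B)$ rounds of $O(B/\theta)$ probes each. For $\kappa=\Gamma^{-k}$, both $B$ and the bit length of every probe are polynomial in $L$. Lemma~\ref{lem:radius} gives the second assertion. In case (i), $\Gamma^{k/2}\le\exp(k\Delta/(1-\alpha))$. In case (ii), $\Gamma^{1/2}\le[(1-\alpha)(1-\Delta)]^{-1/2}$.
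\end{proof}

\subsection{Decision graphs and towers}\label{sec:graphs}

A \emph{decision graph} is a finite directed acyclic graph with a root $x_0$. Every leaf carries a rational label and has one costless action, which stops the process. At every other node $x$, each action $a$ has a rational cost $c(x,a)$, possibly negative, and a rational distribution $P(\cdot\mid x,a)$ over the successors. A stationary policy $\pi$ generates a random path from $x$ to a leaf. Let $Z$ be the label of that leaf and $C$ the total cost, and put
\[
m_\pi(x)=\mathbb E_x^\pi Z,\qquad
J_\pi(x)=\operatorname{Var}_x^\pi Z+\mathbb E_x^\pi C,
\]
\[
W_\pi(x,\lambda)=\mathbb E_x^\pi\big[(Z-\lambda)^2+C\big]=J_\pi(x)+(m_\pi(x)-\lambda)^2 .
\]
We write $m_\pi$ and $J_\pi$ for the values at the root. A deterministic policy is \emph{$\lambda$-greedy} if it minimizes $W_\pi(x,\lambda)$ over $\pi$ at every node $x$.

\begin{lemma}[Embedding]\label{lem:embed}
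Fix rational $\alpha\in(0,1)$ and $\beta>0$. Given a decision graph and a rational $\omega\in(0,1]$, one can construct in polynomial time an MDP with a deterministic initial state and rewards in $\{-1,0,1\}$. Its states are the nodes, with their actions, and four further states with one action each. It has the following properties.
\begin{enumerate}
\item[(a)] For stationary policies $\pi$ and $\pi'$, if $\xi_{\pi'}\le\xi_\pi$, then $J_\pi\le J_{\pi'}+2\omega$.
\item[(b)] For every $\Delta>0$, each $(1,\Delta)$-local optimum $d$ is $\lambda$-greedy for some $\lambda$ with $|\lambda-m_d|\le\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U\ge1$ bound $|Z|$ and $|C|$ on all paths, and put $\iota=\omega/(8U^2)$. Add a new root $x_\star$ with one costless action. It moves to $x_0$ with probability $1-\iota$, and to a uniformly random old node with probability $\iota$. Write $\tilde m_\pi$ and $\tilde J_\pi$ for the values at $x_\star$. Since $J=\mathbb E[Z^2+C]-m^2$,
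\begin{equation}\label{eq:close}
|\tilde m_\pi-m_\pi|\le2U\iota\le\omega,\qquad|\tilde J_\pi-J_\pi|\le8U^2\iota=\omega .
\end{equation}

Number the nodes by $\ell(x)\in\{1,\dots,H\}$ so that $\ell$ decreases along arcs and $\ell(x_\star)=H$. Let $z(x)$ be the label if $x$ is a leaf and $0$ otherwise. Put
\[
b(x,a)=z(x)^2+c(x,a),\qquad
\sigma(x,a)=\ell(x)-\sum_yP(y\mid x,a)\ell(y)\in[1,H],
\]
where the sum is empty at a leaf. Set $K=1+\max_{x,a}\{(1+1/\beta)|z(x)|+|b(x,a)|\}$, $\vartheta=1/(4KH)$, $\gamma=\alpha/2$ and $\nu=\alpha\gamma^H$. Then
\begin{equation}\label{eq:exit}
e_\pm(x,a)=\frac\vartheta2\Big[K\sigma(x,a)+\frac{z(x)}\beta+\nu\vartheta\,b(x,a)\pm z(x)\Big]
\end{equation}
lies in $(0,1/4]$.

The MDP starts at $x_\star$. It has absorbing states $o_-,o_0,o_+$ with rewards $-1,0,1$, and all other rewards are zero. For nodes $x$ and $y$, let
\[
p(y\mid x,a)=\alpha^{-1}\gamma^{\ell(x)-\ell(y)}P(y\mid x,a),\qquad
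p(o_\pm\mid x,a)=\gamma^{\ell(x)}e_\pm(x,a).
\]
These probabilities sum to at most $3/4$, and the remainder goes to $o_0$.

Let $\psi(x,a)$ be the probability that the path from $x_\star$ in the graph uses $(x,a)$ under $\pi$. Multiplying along paths shows that, in the MDP,
\[
\sum_{t\ge1}\alpha^{t-1}\mathbb P(X_t=x,K_t=a)=\gamma^{H-\ell(x)}\psi(x,a).
\]
Absorption at epoch $t+1$ contributes $\alpha^t$ to the occupation measure. Hence $\rho_\pi(o_\pm)=\nu\sum\psi e_\pm$. We have $\sum\psi z=\tilde m_\pi$ and $\sum\psi b=\tilde J_\pi+\tilde m_\pi^2$, and telescoping gives $\sum\psi\sigma=H$. It follows that
\[
\eta_\pi=\nu\vartheta\tilde m_\pi,\qquad
\rho_\pi(o_+)+\rho_\pi(o_-)=\nu\vartheta KH+\eta_\pi/\beta+(\nu\vartheta)^2\tilde J_\pi+\eta_\pi^2 .
\]
The second quantity is the second moment of the reward. Therefore
\begin{equation}\label{eq:affine}
\xi_\pi=-\beta\nu\vartheta KH-\beta(\nu\vartheta)^2\tilde J_\pi .
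\end{equation}
Together with \eqref{eq:close}, this proves (a).

For (b), take $\lambda=\tilde m_d$. If $d$ is not $\lambda$-greedy, backward induction gives a node $x$ and an action $a$ with
\[
c(x,a)+\sum_yP(y\mid x,a)W_d(y,\lambda)<W_d(x,\lambda).
\]
Let $\pi$ use $a$ at $x$ with probability $\Delta$ and follow $d$ otherwise. The graph is acyclic, and $x$ is reached from $x_\star$ with positive probability. Thus $\tilde J_\pi\le W_\pi(x_\star,\lambda)<W_d(x_\star,\lambda)=\tilde J_d$. By \eqref{eq:affine}, $\xi_\pi>\xi_d$, which is a contradiction.
\end{proof}

We can raise the number of states at will by adding isolated leaves with label $0$ before embedding. We call this \emph{padding}.

Both reductions use the same building block. A \emph{tower} has an integer radix $R\ge2$, a depth $q$ and a final width $h_q>0$. Put $h_j=h_qR^{q-j}$. The nodes of level $j\in\{0,\dots,q\}$ are $\En_j$ and $\On_j$. The leaves $\En_0$ and $\On_0$ have labels $0$ and $h_0$. A \emph{$t$-step to level $j$} is an action that moves to $\On_j$ with probability $t$ and to $\En_j$ otherwise, at cost $-t(1-t)h_j^2$. The actions at level $j\ge1$ are the $(i/R)$-steps to level $j-1$ with $i\in\{0,\dots,R\}$. The node $\En_j$ offers those with $i$ even, and $\On_j$ those with $i$ odd.

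Fix a deterministic policy and put $\hat h_j=m(\On_j)-m(\En_j)$. By the law of total variance, a node $x$ that takes a $t$-step to level $j$ satisfies
\begin{equation}\label{eq:step}
\begin{aligned}
m(x)&=m(\En_j)+t\hat h_j,\\
J(x)&=(1-t)J(\En_j)+tJ(\On_j)+t(1-t)(\hat h_j^2-h_j^2).
\end{aligned}
\end{equation}

\begin{lemma}[Means in a tower]\label{lem:tower}
\leavevmode
\begin{enumerate}
\item[(a)] Under every deterministic policy, $m(\En_j)$ is an even multiple of $h_j$, $m(\On_j)$ is an odd multiple of $h_j$, and $J(\En_j),J(\On_j)\ge0$.
\item[(b)] For every $z\in[0,h_0]$, some deterministic policy has $J(\En_q)=J(\On_q)=0$ and $|\hat h_q|=h_q$, with $z$ between $m(\En_q)$ and $m(\On_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the level; both statements hold at level $0$. For (a), $\hat h_{j-1}$ is an odd multiple of $h_{j-1}$. Hence the last term in \eqref{eq:step} is nonnegative, and $(i/R)\hat h_{j-1}$ is an odd integer times $ih_j$. Since $m(\En_{j-1})$ is an even multiple of $h_j$, the integer $m(x)/h_j$ has the parity of $i$.

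For (b), the points $m(\En_{j-1})+(i/R)\hat h_{j-1}$ cut the interval of level $j-1$ into pieces of length $h_j$. Choose a piece that contains $z$. One of its endpoints has $i$ even and the other has $i$ odd. Use these actions at $\En_j$ and $\On_j$. By \eqref{eq:step}, $J$ remains zero.
\end{proof}

\subsection{Lower bound on the radius}

The next reduction lets the controller take each decision early, at a small surcharge. A local optimum never does so. A policy that is mixed in therefore has many chances to decide first, and it takes over almost completely.

\begin{theorem}[Limit of the attainable radius]\label{thm:radius}
Fix rational $\alpha\in(0,1)$ and $\beta>0$. Let $k(N)\in\{1,\dots,N\}$ and rational $\Delta(N)\in(0,1]$ be computable in time polynomial in $N$. Suppose that a polynomial-time algorithm finds a $(k(N),\Delta(N))$-local optimum of every MDP with $N$ states, a deterministic initial state and rewards in $\{-1,0,1\}$.
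\begin{enumerate}
\item[(i)] If $k(N)\Delta(N)\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] If $k(N)\Delta(N)/\log N\to\infty$, then ETH is false.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-coloring instance with $n$ vertices and an integer $q$ with $2\le q\le n$.

\emph{Step 1: colorings as integers.}
Split the vertices into $q$ groups of size at most $\lceil n/q\rceil$. Let $M_j$ be the least power of the $j$-th prime that is at least $2\cdot3^{\lceil n/q\rceil}$. Then
\[
R\coloneqq\max_jM_j\le2q^2\,3^{\lceil n/q\rceil}.
\]
The distance from an integer $z$ to $M_j\mathbb Z$ takes every value in $\{0,\dots,\lfloor M_j/2\rfloor\}$. Read its last ternary digits as a coloring of group $j$. In this way every integer encodes a coloring of all vertices. By the Chinese remainder theorem, every coloring is encoded by some $z\in[0,R^q)$.

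For each of the $Q=\binom q2$ pairs $e=\{j,j'\}$, put $M_e=M_jM_{j'}$. Let $T_e$ be the set of $i\in\{0,\dots,M_e\}$ whose coloring is proper on the union of these two groups. If $z\equiv\pm i\pmod{M_e}$, then $z$ and $i$ color the two groups identically. If some $T_e$ is empty, the instance is not colorable and we stop.

\emph{Step 2: a decision graph with a gap.}
For each $e$, take a tower of radix $R$, depth $q$ and final width $M_e$. Add a node $x_e$ whose actions are the $(i/M_e)$-steps to level $q$ of this tower, for $i\in T_e$. The root moves at no cost to a uniformly random $x_e$. Call this decision graph $\mathcal G$. For a deterministic policy,
\begin{equation}\label{eq:root}
J_d=\frac1Q\sum_eJ(x_e)+\frac1{Q^2}\sum_{\{e,e'\}}\big(m(x_e)-m(x_{e'})\big)^2 .
\end{equation}

Suppose that $z\in[0,R^q)$ encodes a proper coloring. In each tower, use the policy of Lemma~\ref{lem:tower}(b). At $x_e$, use $i=|z-m(\En_q)|$, which lies in $T_e$ because $i\equiv\pm z\pmod{M_e}$. Then $m(x_e)=z$ and $J(x_e)=0$. The resulting policy $d^*$ satisfies
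\begin{equation}\label{eq:yes}
W_{d^*}(x_0,z)=0 .
\end{equation}

Conversely, suppose that a deterministic policy has $J_d<Q^{-2}$. If it uses $i$ at $x_e$, then \eqref{eq:step} and Lemma~\ref{lem:tower}(a) give
\[
m(x_e)=m(\En_q)+iv,\qquad J(x_e)\ge i(M_e-i)(v^2-1)\ge0,
\]
where $v=\hat h_q/M_e$ is an odd integer. By \eqref{eq:root}, all the integers $m(x_e)$ have a common value $z$, and $J(x_e)<1$ for every $e$. Hence $i\in\{0,M_e\}$ or $v=\pm1$. In both cases $z\equiv\pm i\pmod{M_e}$. Since this holds for every $e$, the integer $z$ encodes a proper coloring.

\emph{Step 3: waiting.}
Put $U=R^{q+2}$ and $\omega=1/(5Q^2)$. Every path of $\mathcal G$ from the root has $q+2$ non-leaf nodes. Its label lies in $[0,U]$, and its cost lies in $[-U^2,0]$. Thus $|(Z-z)^2+C|\le U^2$ for $z\in[0,U]$. For a number $N$ to be chosen, let $\Delta=\Delta(N)$ and
\[
B=\big\lceil\log_2\big(2U^2(q+2)/\omega\big)\big\rceil=O(n+q\log q),\qquad T=\lceil B/\Delta\rceil .
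\]
Replace each non-leaf node $x$ by a corridor $x^T,\dots,x^1,x^0$, which is entered at $x^T$. The node $x^0$ has the actions of $x$. For $t\ge1$, the node $x^t$ has the same actions with a surcharge $\omega/(q+2)$. It also has a costless action \emph{wait}, which leads to $x^{t-1}$.

The new graph has $O(q^3B/\Delta)$ nodes. Hence there is an absolute constant $c_0$ such that, if
\begin{equation}\label{eq:size}
k(N)\Delta(N)\ge c_0\,q^3(n+q\log q),
\end{equation}
the graph has at most $k(N)-4$ nodes. Assume \eqref{eq:size}. Pad the graph and apply Lemma~\ref{lem:embed} with accuracy $\omega$, so that the MDP has exactly $N$ states. Any two of its deterministic policies differ in at most $k(N)$ states.

Let $d$ be a $(k(N),\Delta)$-local optimum. By Lemma~\ref{lem:embed}(b), $d$ is $\lambda$-greedy for some $\lambda$. Taking an action at $x^t$ with $t\ge1$ is strictly worse than waiting and taking the same action at $x^0$. Thus $d$ waits wherever it can, and it induces a deterministic policy of $\mathcal G$ with the same value of $J$. If the instance is not colorable, Step~2 gives $J_d\ge Q^{-2}=5\omega$.

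If the instance is colorable, let $d'$ take the action $d^*(x)$ at every node of the corridor of $x$, and let $\pi=d^{\Delta,d'}$. On entering this corridor, $\pi$ leaves it early by the action $d^*(x)$, except with probability $(1-\Delta)^T\le2^{-B}$. We can therefore couple $\pi$ with $d^*$ so that they take the same actions along the same path of $\mathcal G$, except with probability at most $(q+2)2^{-B}$. The surcharges on any path total at most $\omega$. By \eqref{eq:yes},
\[
J_\pi\le\mathbb E^\pi\big[(Z-z)^2+C\big]\le\omega+2U^2(q+2)2^{-B}\le2\omega .
\]
Local optimality gives $\xi_\pi\le\xi_d$, so $J_d\le4\omega$ by Lemma~\ref{lem:embed}(a). Evaluating $J_d$ therefore decides colorability.

\emph{Step 4: choice of parameters.}
The MDP has $N$ states and at most $R^2+2$ actions per state, and its numbers have $\poly(n,N)$ bits. Constructing it, running the assumed algorithm and evaluating $J_d$ take time at most $(nNR)^c$, with $c$ independent of $n$ and $q$.

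For (i), take $q=n$. Then $R\le6n^2$, and \eqref{eq:size} holds for some $N$ polynomial in $n$. This decides 3-colorability in polynomial time.

For (ii), fix $q$ and take $N=2^{\lceil n/q\rceil}$. The right side of \eqref{eq:size} is at most a constant, depending on $q$, times $\log N$. Hence \eqref{eq:size} holds for all large $n$. The running time is $O(n^c\,6^{cn/q})$. Since $q$ is arbitrary and $c$ does not depend on it, 3-colorability can be solved in time $O(2^{\epsilon n})$ for every $\epsilon>0$. This contradicts ETH.
\end{proof}

For $k=N$, Theorems~\ref{thm:upper} and~\ref{thm:radius} show that, under ETH, the largest radius attainable in polynomial time has order $\log N/N$.

\subsection{Single-state switches}

Theorem~\ref{thm:radius} says nothing about $k=1$, where Theorem~\ref{thm:upper} reaches every fixed radius below one. We now show that the endpoint is hard.

\begin{theorem}[PLS-completeness of single switches]\label{thm:pls}
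Fix rational $\alpha\in(0,1)$ and $\beta>0$. Finding a $(1,1)$-local optimum is PLS-complete, even for MDPs with a deterministic initial state and rewards in $\{-1,0,1\}$. For every fixed $\epsilon>0$, finding a $(1,1-2^{-\lceil N^\epsilon\rceil})$-local optimum of such an MDP is PLS-hard.
\end{theorem}

We first describe the reduction. Take a graph on $\{1,\dots,n\}$ with $Q$ edges and nonnegative integer weights $w_e\le w_{\max}$. By adding a parallel edge of weight zero, we may assume that $Q$ is odd. For $s\in\{0,1\}^n$, let $F(s)$ be the total weight of the uncut edges, and let $s^{i\to u}$ be $s$ with coordinate $i$ set to $u$. We seek an $s$ with $F(s)\le F(s^{i\to u})$ for all $i$ and $u$. Put
\[
\varphi=\frac{2^{-n}}{Q(Qw_{\max}+1)},\qquad\omega=2^{-n-3}\varphi .
\]

A \emph{binary tower} is a tower of radix $2$, depth $n+1$ and final width $1$, with $\En_{n+1}$ omitted. Its \emph{top} is $\On_{n+1}$. Each $\On_j$ with $j\ge1$ has only the $\frac12$-step, at cost $-h_j^2$. Each $\En_j$ with $j\ge1$ has two costless actions: \emph{bit $0$} leads to $\En_{j-1}$, and \emph{bit $1$} leads to $\On_{j-1}$. The decision graph is built as follows. Its only costs, apart from those of the towers, are the \emph{fees} listed here.
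\begin{enumerate}
\item The root chooses a pair $(i,u)\in\{1,\dots,n\}\times\{0,1\}$ and moves to a node $y_{i,u}$. This node draws an edge $e$ uniformly and moves to a node $x_{i,u,e}$.
\item At $x_{i,u,e}$, the controller declares a bit $\tau_j$ for each $j\in e\setminus\{i\}$. It pays the fee $\varphi Qw_e$ if these bits, together with $\tau_i=u$, leave $e$ uncut.
\item The path then moves to the top of a binary tower private to $(i,u,e,\tau)$. In this tower, $\En_j$ offers only the bit $\tau_j$, for each $j\in e\setminus\{i\}$.
\item In all private towers belonging to $(i,u)$, the node $\En_i$ is replaced by one common node, the \emph{hub} of $(i,u)$. The hub is the node $\En_i$ of one further, unrestricted binary tower, of which we keep only this node and the levels below $i$. At the hub, the bit $1-u$ carries the fee $\varphi/2$.
\end{enumerate}
Lemma~\ref{lem:tower}(a) holds for all tower nodes in this graph. Indeed, its proof uses only that each step leads to some $\En$-node and some $\On$-node of the next lower level.

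For $s\in\{0,1\}^n$, define $a_0=0$, $b_0=h_0=2^{n+1}$, and
\[
a_j=\begin{cases}a_{j-1},&s_j=0,\\ b_{j-1},&s_j=1,\end{cases}\quad(j\le n),\qquad
b_j=\frac{a_{j-1}+b_{j-1}}2\quad(j\le n+1).
\]
The interval between $a_j$ and $b_j$ is the half of the preceding interval that contains $a_j$. Let $I(s)$ be the interval between $a_n$ and $b_n$, and let $z(s)=b_{n+1}$ be its midpoint. The map $s\mapsto I(s)$ is a bijection onto the intervals $[2t,2t+2]$ with $t\in\{0,\dots,2^n-1\}$, and it can be inverted by $n$ comparisons.

\begin{lemma}[Excess cost]\label{lem:excess}
Let $s\in\{0,1\}^n$ and $\lambda\in I(s)$. Put $V=(a_j-\lambda)^2$ at the $\En$-nodes of level $j$, $V=(b_j-\lambda)^2$ at the $\On$-nodes of level $j$, and $V=(z(s)-\lambda)^2$ at all other nodes. Charge the \emph{penalty} $g_j=4h_j|b_j-\lambda|$ whenever a path takes the bit $1-s_j$ at level $j$. Then, for every stationary $\pi$ and every node $x$, the \emph{excess} $W_\pi(x,\lambda)-V(x)$ equals the expected sum of the fees and penalties on the path from $x$.
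\end{lemma}

\begin{proof}
At a leaf, $V=(Z-\lambda)^2$. By backward induction, it suffices to show for each action that its cost plus the expected change in $V$ equals its fee plus its penalty. From the root down to the tops of the towers, $V$ is constant. At an $\On$-node of level $j$, we have $|a_{j-1}-b_{j-1}|=2h_j$, so
\[
-h_j^2+\tfrac12(a_{j-1}-\lambda)^2+\tfrac12(b_{j-1}-\lambda)^2=(b_j-\lambda)^2 .
\]
At an $\En$-node of level $j$, the bit $s_j$ leaves $V$ unchanged. The other bit changes it by
\[
(2b_j-a_j-\lambda)^2-(a_j-\lambda)^2=4(b_j-a_j)(b_j-\lambda)=g_j,
\]
because $\lambda$ lies between $a_j$ and $b_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
A policy has polynomially many single switches, and each $\xi_d$ is a rational number computable in polynomial time. Hence finding a $(1,1)$-local optimum is in PLS.

For hardness, embed the above graph by Lemma~\ref{lem:embed} with accuracy $\omega$. Let $d$ be a $(1,\Delta)$-local optimum, where
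\begin{equation}\label{eq:nearone}
1-\Delta\le4^{-n-2}\omega .
\end{equation}
This covers $\Delta=1$. After padding to polynomially many states, it also covers $\Delta=1-2^{-\lceil N^\epsilon\rceil}$.

\emph{Step 1: the mean determines a cut.}
By Lemma~\ref{lem:tower}(a), the mean at the top of each private tower is an odd integer in $(0,2^{n+1})$. The mean $m_d$ is an average of $Q$ such integers. Since $Q$ is odd, $Qm_d$ is odd, so $m_d$ has distance at least $1/Q$ from every even integer. Let $s$ be the unique vector with $m_d\in I(s)$. It can be computed from $d$ in polynomial time. We will show that $s$ is a locally optimal cut.

By Lemma~\ref{lem:embed}(b), $d$ is $\lambda$-greedy for some $\lambda$ within $\omega\le1/(2Q)$ of $m_d$. Thus $\lambda\in I(s)$, and $\lambda$ has distance at least $1/(2Q)$ from every even integer. For $j\le n$, we have $h_j\ge2$, and $b_j$ is an even integer. The penalties for $(s,\lambda)$ therefore satisfy $g_j\ge4/Q$.

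\emph{Step 2: the policy follows the cut.}
Below a hub there are no fees and no restrictions. There, following $s$ has excess zero, while any other bit has positive excess. Hence $d$ takes the bit $s_j$ at every $\En$-node of level $j\ge1$ below a hub.

Consider a node $x_{i,u,e}$. Declaring and following the bits of $s$ has excess at most $\varphi(Qw_{\max}+\frac12)<2^{-n}/Q$. Under a deterministic policy, any $\En$-node of level $j\ge1$ that is reachable from $x_{i,u,e}$ is reached with probability at least $2^{-n}$. The bit $1-s_j$ at such a node would give excess at least $2^{-n}\cdot4/Q$. Since $d$ is greedy, it follows $s$ at all these nodes.

In the private tower selected at $x_{i,u,e}$, the hub and every private $\En$-node are reachable along the $\On$-nodes, whatever the policy. All of them therefore follow $s$. In particular, the declared bits agree with $s$, and the hub takes the bit $s_i$. Averaging over $e$, the excess of $d$ at $y_{i,u}$ consists of fees only and equals
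\begin{equation}\label{eq:fees}
\varphi F(s^{i\to u})+\chi_{i,u}.
\end{equation}
Here $\chi_{i,u}$ is the expected fee at the hub. It is zero if $u=s_i$, and it lies in $[2^{-n-1}\varphi,\varphi/2]$ otherwise.

\emph{Step 3: an improving flip gives an improving switch.}
Suppose that $s$ is not locally optimal. Since $F$ is integral, \eqref{eq:fees} is at most $\varphi(F(s)-\frac12)$ for some pair. For every pair with $u=s_i$, it equals $\varphi F(s)$. The pair $(i,u)$ that the greedy policy $d$ chooses at the root therefore has $u\ne s_i$. Put $s'=s^{i\to u}$. Lemma~\ref{lem:excess}, applied to $(s,m_d)$, gives
\[
J_d=W_d(x_0,m_d)\ge\varphi F(s')+2^{-n-1}\varphi=\varphi F(s')+4\omega .
\]

Let $d'$ be $d$ with the hub of $(i,u)$ switched to the bit $u$, and let $\pi=d^{\Delta,d'}$. Apply Lemma~\ref{lem:excess} to $(s',z(s'))$, for which $V(x_0)=0$. The vectors $s$ and $s'$ agree outside coordinate $i$. By Step~2, all private $\En$-nodes of the selected towers and all $\En$-nodes below the hub follow $s'$. The declaration fees are unchanged and have expectation $\varphi F(s')$. The only other charge arises when $\pi$ takes the bit $s_i$ at the hub. This has probability at most $1-\Delta$, and the charge is at most $4h_i^2+\varphi/2\le4^{n+2}$. By \eqref{eq:nearone},
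\[
J_\pi\le W_\pi(x_0,z(s'))\le\varphi F(s')+\omega .
\]
Thus $J_d\ge J_\pi+3\omega$. But $d'$ differs from $d$ in one state, so $\xi_\pi\le\xi_d$. This contradicts Lemma~\ref{lem:embed}(a).
\end{proof}

\begin{remark}[Other criteria in the unified framework]
Theorems~\ref{thm:radius} and~\ref{thm:pls} also hold for variance minimization. If the term $z(x)/\beta$ is deleted from \eqref{eq:exit}, the variance becomes $\nu\vartheta KH+(\nu\vartheta)^2\tilde J_\pi$, and the proofs are unchanged.

Both theorems also hold for the ergodic average MDPs of \citet{Xia2016,Xia2020}. Replace $p(y\mid x,a)$ by $\alpha p(y\mid x,a)+(1-\alpha)\mu(y)$. In our instances, every state is reachable from $x_\star$ under every policy, so the new chain is irreducible and aperiodic. By the equations defining $\mathcal P$, its stationary state-action distribution is $\rho_\pi$. Every stationary policy therefore keeps its mean and its variance.
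\end{remark}

\begin{remark}[Rank-one quadratic programs]
In our instances, every state has positive occupation under every policy. The vertices of $\mathcal P$ are then the deterministic policies, and adjacent vertices differ in one state. Theorem~\ref{thm:pls} thus applies to minimizing a concave quadratic with a rank-one Hessian over a polytope: finding a vertex that is no worse than its neighbors is PLS-hard.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\subsection{The radius at a fixed point of the DMVVI}

Take $\beta=1$ and one state with two actions, whose rewards are $0$ and $1+\epsilon$. Let $d$ and $d'$ be the corresponding policies. At $\lambda=0$, the pseudo rewards are $0$ and $-\epsilon(1+\epsilon)$. For $\epsilon>0$, the policy $d$ is the unique optimum of $\mathcal M_0$, and $\eta_d=0$. It is therefore a fixed point of the DMVVI. However,
\[
\xi_{d^{\delta,d'}}=\delta(1+\epsilon)\big[1-(1-\delta)(1+\epsilon)\big]
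\]
exceeds $\xi_d=0$ as soon as $\delta>\epsilon/(1+\epsilon)$. The radius can thus be arbitrarily small. For $\epsilon=0$, the Bellman local-optimality equation still holds, with a tie, but the mixed policy has performance $\delta^2>0$. In the presence of ties, that equation alone does not give a positive radius. Algorithm~\ref{alg} returns $d'$ whenever $\kappa<1/(1+\epsilon)$, since $d$ is then not $\kappa$-dominant.

\subsection{A long move by one switch}

A binary tower with $n=2$ has labels $0$ and $8$. Its four policies have the following values at the top.
\begin{center}
\begin{tabular}{lcccc}
\hline
Bits at $(\En_1,\En_2)$ & $(0,0)$ & $(0,1)$ & $(1,1)$ & $(1,0)$\\
\hline
Mean label & $1$ & $3$ & $5$ & $7$\\
Variance of the label & $7$ & $15$ & $15$ & $7$\\
Expected cost & $-7$ & $-15$ & $-15$ & $-7$\\
\hline
\end{tabular}
\end{center}
All four have $J=0$. One switch at $\En_1$ moves the mean from $1$ to $7$, past both other policies. In general, the pseudo mean orders the $2^n$ policies along a line, while single switches connect them as an $n$-dimensional cube. Theorem~\ref{thm:pls} places a cut problem on this cube.

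\section{Summary and outlook}\label{sec:summary}

We have determined how far the local optimality guarantee of the pseudo mean framework can be strengthened at a fixed discount factor. A bisection of the pseudo mean attains every radius of order $\log N/N$ in polynomial time, and under ETH no polynomial-time algorithm attains a larger order. For changes in one state, every fixed radius below one is attainable, while radius one is PLS-complete.

The lower bounds concern exact comparisons. The hard instances have exponentially small transition probabilities and performance differences, so they do not rule out efficient additive approximation. They also rely on states whose occupation is exponentially small. It remains open whether single-switch optimality is hard when the initial distribution is uniform and the discount factor is fixed. The sharp dependence of the attainable radius on $1-\alpha$ is open as well.

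\end{document}
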